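\documentclass[10pt,conference]{IEEEtran}
\usepackage{times,amsmath,amssymb}
\def\beginofproof{\noindent {\bf Proof. }}
\def\endofproof{\hfill\rule{6pt}{6pt}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Ex}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\begin{document}

\title{A Staircase Law for Iterative Erasure Decoding of Long Codes
with Redundant Parity Checks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With a full-rank parity-check matrix, iterative erasure decoding of a
Hamming code is much less reliable than maximum-likelihood decoding. We
ask how much of this loss can be recovered when both the code and a
redundant parity-check matrix may be chosen freely. Consider $l$ random
erasures, length $2^m-1$, redundancy at most $m$, and at most
$2^{l^\alpha}m$ rows, where $\alpha>0$ and $1/\alpha$ is not an integer.
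We prove that, as $m\to\infty$ and then $l\to\infty$, the best exponent
of the failure probability is exactly the fraction
$1/\lceil 1/\alpha\rceil$ of the maximum-likelihood exponent. The
converse is non-asymptotic and extends to shorter codes. For codes of
rate $1-2\epsilon$ on a channel with small erasure probability
$\epsilon$, it shows that a constant fraction of the maximum-likelihood
error exponent requires $2^{(\log 1/\epsilon)^{\Omega(1)}}$ rows per
parity bit.
\end{abstract}

\section{Introduction} \label{intro}

Let $\bf H$ be a binary matrix with columns indexed by
$[n]=\{1,2,\ldots,n\}$. It is a parity-check matrix of a linear code
whose redundancy, or number of parity bits, is the rank of $\bf H$. The
weight of a row {\em on} a set ${\cal S}\subseteq[n]$ is the number of
its ones in the positions of $\cal S$. We call $\cal S$ a {\em stopping
set} if no row has weight one on it. Supports of codewords, on which all
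rows have even weight, are examples. A set that contains a non-empty
stopping set is a {\em dead-end set} \cite{WA}. The iterative decoder
based on $\bf H$ fails precisely when the erased positions form a
dead-end set \cite{DPTRU}.

Write $S_l$ and $D_l$ for the numbers of stopping sets and dead-end sets
of size $l$. If $l$ positions are erased at random, then decoding fails
with probability
$$P_l=D_l\Big/\binom{n}{l}.$$
A random $u$-subset of a random $l$-set is uniformly distributed, so
\begin{equation} \label{eqMono}
S_u\Big/\binom{n}{u}\le P_u\le P_l \qquad (1\le u\le l).
\end{equation}
All logarithms below are to base two.

Abdel-Ghaffar and Weber \cite{AW}, extending a formula of McEliece
\cite{McE} for $l=3$, found every $S_l$ for the full-rank parity-check
matrix of the Hamming code of length $n=2^m-1$. For fixed $l\ge3$, their
result gives
$$S_l\Big/\binom{n}{l}\sim n^{-(l-\log(2^l-l))}.$$
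This exponent is of order $l2^{-l}$, whereas maximum-likelihood (ML)
decoding fails with probability of order $n^{-1}$.

The usual remedy is to add redundant rows, at a cost in decoding
complexity. The number of rows that removes {\em all} avoidable stopping
sets up to a given size is studied in \cite{SV,HS,HT,AA,YSBK}. In
particular, Hollmann and Tolhuizen \cite{HT} showed that, for any code
of redundancy $m$, about $2^lm$ rows suffice to match ML decoding on $l$
erasures. The effect of redundant rows on particular random ensembles is
analyzed in \cite{Wad,Zhu}. To our knowledge, it was not known how
reliable iterative decoding can be with fewer rows when the code, too,
is designed for this purpose.

To state the problem, for $K\ge1$ let
$$E^*=E^*(n,m,l,K)=\max_{\bf H}\,\log(1/P_l),$$
where $\bf H$ ranges over all binary matrices with $n$ columns, rank at
most $m$, and at most $Km$ rows. The answer depends on
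\begin{equation} \label{eqLambda}
\delta=\max\Big\{1,\frac{m}{\log(n/l)}\Big\}
\quad\mbox{and}\quad \Lambda=\frac{l}{\delta},
\end{equation}
where $1\le l<n$. Roughly, $\delta$ is the size below which stopping
sets can be avoided altogether, and the sizes from $\delta$ to $l$ are
the dangerous ones. If $n=2^m-1$, $l\le m$, and $m\to\infty$, then
$\Lambda\sim l$. When $\Lambda\to\infty$ and $l=o(m)$, the best failure
probability of ML decoding is $2^{-(1+o(1))m}$.

Write $K=2^{\Lambda^\alpha}$. Suppose that $\Lambda$ and $K$ tend to
infinity and that $\alpha$ tends to a finite limit that is not the
reciprocal of an integer. We prove that
\begin{equation} \label{eqStair}
E^*\le(1+o(1))\,\frac{m}{\lceil 1/\alpha\rceil},
\end{equation}
and that equality holds if, in addition, $m\ge K$ and
$\log l=(\log K)^{o(1)}$. Thus, for long codes with the parameters of
Hamming codes and large $l$, no code attains more than half of the ML
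exponent, to first order, with $2^{l^{0.99}}$ rows per parity bit. Yet
$2^{l^{0.51}}$ rows per parity bit already attain one half,
$2^{l^{0.34}}$ attain one third, and so on. The proofs explain the
steps. A parity bit can act only against stopping sets whose sizes lie
within a factor of about $\log K$ of each other, and it takes
$\lceil1/\alpha\rceil$ such ranges to cover the dangerous sizes.

Several ingredients have precedents. Averaging over set sizes, on the
grounds that one row is useful at few sizes, goes back to the radio
broadcast bound of Alon, Bar-Noy, Linial, and Peleg \cite{ABLP}; see
also \cite{FFM}. Those bounds count rows. Ours must count dimensions of
the row space, and must do so without losing a constant factor.
Conditionally independent copies are a standard device in entropy
arguments, see, e.g., \cite{Tao}. Stacking random rows of different
densities is used for selective families \cite{KG,CMS} and for
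invertible Bloom lookup tables \cite{FLOS}, where each layer serves a
factor of two in size. Adding sums of rows within groups of a random
matrix appears in \cite{Wad}. We show that sums of pairs of sparse rows
let one layer serve a much wider range, with asymptotically no loss.

Section~II proves an upper bound on $E^*$ and applies it to the binary
erasure channel. Section~III constructs matrices that meet the bound and
derives (\ref{eqStair}).

\section{Bounding the Failure Probability for Linear Codes}
We produce many stopping sets as follows. We split the support of a
random codeword into two halves, attach a short label to the split, and
join halves of different codewords that carry the same label. The first
lemma counts the resulting sets. We write $\Ent$ for Shannon entropy and
$I$ for mutual information.

\begin{lemma} \label{LemGlue}
Let $1\le s\le l/4$ and $0\le\gamma\le1/2$. Let
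$({\cal B}_1,{\cal B}_2)$ be a random pair of disjoint subsets of $[n]$,
and let $T$ be a function of this pair. Assume the following.
\begin{itemize}
\item[(i)] $\Pr[{\cal B}_a={\cal X}]\le(s/n)^{|{\cal X}|}$ for all
$\cal X$ and $a=1,2$.
\item[(ii)] With probability at least $1-\gamma$, both sets are
non-empty and have size at most $2s$.
\item[(iii)] If $({\cal X}_1,{\cal X}_2)$ and $({\cal Y}_1,{\cal Y}_2)$
are possible values of the pair with the same $T$, and
${\cal X}_1\cap{\cal Y}_2=\emptyset$, then ${\cal X}_1\cup{\cal Y}_2$ is
a stopping set.
\end{itemize}
Then
$$\log(1/P_l)\le\frac{\Ent(T)}{1-\gamma}+12s.$$
\end{lemma}
\beginofproof
Put $h=\Ent(T)/(1-\gamma)$, and condition on the event in (ii) for the
rest of the proof. The entropy of $T$ is now at most $h$. The
probabilities in (i) have at most doubled, so
\begin{equation} \label{eqHalf}
\Ent({\cal B}_a)\ge \Ex|{\cal B}_a|\log(n/s)-1.
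\end{equation}

Define a coloring $\chi:[n]\to\{1,2\}$ by giving color $a$ to
${\cal B}_a$ and independent uniform colors to all other positions. At
most $4s$ colors are forced, so $I(\chi;{\cal B}_1,{\cal B}_2)\le4s$.
Given $(\chi,T)$, draw $\tilde{\cal B}_1$ and $\tilde{\cal B}_2$
independently from the conditional laws of ${\cal B}_1$ and
${\cal B}_2$. These sets have different colors and hence are disjoint.
By (iii), their union $\cal S$ is a stopping set, and
$1\le|{\cal S}|\le l$.

Given $\chi$, the set $\cal S$ determines its two parts. Also,
$I(\tilde{\cal B}_1;\tilde{\cal B}_2|\chi)\le h$, since the parts are
independent given $(\chi,T)$. Using (\ref{eqHalf}), we get
\begin{align*}
\Ent({\cal S})&\ge\Ent(\tilde{\cal B}_1,\tilde{\cal B}_2|\chi)\\
&\ge\Ent({\cal B}_1|\chi)+\Ent({\cal B}_2|\chi)-h\\
&\ge\Ex|{\cal S}|\log(n/s)-2-8s-h.
\end{align*}
On the other hand, Jensen's inequality and (\ref{eqMono}) give
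\begin{align*}
\Ent({\cal S})-\Ex|{\cal S}|\log(n/s)
&\le\log\sum_{u=1}^l S_u(s/n)^u\\
&\le\log(P_l\,e^s).
\end{align*}
The claim follows because $2+8s+s\log e\le12s$.
\endofproof

We next construct the codewords. For ${\cal N}\subseteq[n]$ and
$0<\eta<1$, an {\em $({\cal N},\eta)$-pair} $({\cal A},{\cal A}')$ is
generated as follows. Each element of $\cal N$ is put in $\cal A$
independently with probability $\eta$. Let $\sigma$ be the sum of the
columns of $\bf H$ indexed by $\cal A$, and let ${\cal A}'$ be a
conditionally independent copy of $\cal A$ given $\sigma$. The two sets
have the same law, and their symmetric difference supports a codeword.
We say that the pair has {\em overlap at most $\theta$} if
$$\Pr[x\in{\cal A}\cap{\cal A}']\le\theta\eta
\qquad\mbox{for every }x\in{\cal N}.$$
The next lemma makes the overlap small by discarding the positions about
which $\sigma$ reveals too much.

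\begin{lemma} \label{LemPrune}
Let $\bf H$ have rank at most $m$, and let
$\eta_0,\ldots,\eta_t\in(0,1)$. There is a set $\cal N$ of size at least
$n/2$ such that, for every $i$, the $({\cal N},\eta_i)$-pair has overlap
at most
$$e\sqrt{\eta_i}+\frac{2^{i+3}m}{n\eta_i\log(1/\eta_i)}.$$
\end{lemma}
\beginofproof
Let $\phi_i({\cal N})\in[0,m]$ be the entropy of $\sigma$ for the
$({\cal N},\eta_i)$-pair. Choose $\cal N$ to maximize
$$|{\cal N}|-\frac{n}{2m}\sum_{i=0}^t2^{-i-1}\phi_i({\cal N}).$$
Comparison with $[n]$ shows that $|{\cal N}|\ge n/2$. Fix
$x\in{\cal N}$. The difference
$I_i=\phi_i({\cal N})-\phi_i({\cal N}\setminus\{x\})$ is the mutual
information between $\sigma$ and the indicator of $x\in{\cal A}$. All
these differences are therefore nonnegative, and comparison with
${\cal N}\setminus\{x\}$ gives $I_i\le2^{i+2}m/n$.

Put $\eta=\eta_i$ and $\pi=\Pr[x\in{\cal A}\,|\,\sigma]$. Then
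$\Ex\pi=\eta$, $\Ex\pi^2=\Pr[x\in{\cal A}\cap{\cal A}']$, and
$I_i=\Ex D(\pi\|\eta)$, where $D$ is the binary divergence. Since
$(1-\pi)\log(1-\pi)\ge-\pi\log e$, we have
$D(\pi\|\eta)\ge\pi\log(\pi/(e\eta))$. If $\pi>e\sqrt\eta$, this is at
least $\frac12\pi^2\log(1/\eta)$. Otherwise, $\pi^2\le e\sqrt\eta\,\pi$.
Hence,
$$\Ex\pi^2\le e\eta^{3/2}+\frac{2I_i}{\log(1/\eta)},$$
and the bound on $I_i$ completes the proof.
\endofproof

A single pair gives too weak a guarantee when there are many rows, so we
combine several pairs.

\begin{lemma} \label{LemSplit}
Suppose that the $({\cal N},\eta)$-pair has overlap at most $\theta$.
Let $\kappa$ be a positive integer and $s=\kappa\eta n$. There is a
random pair $({\cal B}_1,{\cal B}_2)$ of disjoint subsets of $\cal N$,
whose union always supports a codeword, such that:
\begin{itemize}
\item[(a)] $\Pr[{\cal X}\subseteq{\cal B}_a]\le(\kappa\eta)^{|{\cal X}|}$
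for all $\cal X$ and $a=1,2$;
\item[(b)] $\Pr[|{\cal B}_a|>2s]\le1/s$ for $a=1,2$;
\item[(c)] if ${\cal X}\subseteq{\cal N}$ and
$\lambda=\eta|{\cal X}|\ge8$, then
$$\Pr\big[\min_a|{\cal B}_a\cap{\cal X}|\le1\big]
\le(8/\lambda+4\theta)^\kappa+8\kappa^2\eta.$$
\end{itemize}
\end{lemma}
\beginofproof
Take independent $({\cal N},\eta)$-pairs $({\cal A}_v,{\cal A}'_v)$ for
$v=1,\ldots,\kappa$. The symmetric difference $\cal B$ of all $2\kappa$
sets supports a codeword. Put
${\cal B}_1={\cal B}\cap\bigcup_v{\cal A}_v$ and
${\cal B}_2={\cal B}\setminus{\cal B}_1$, so that
${\cal B}_2\subseteq\bigcup_v{\cal A}'_v$. Each of the two unions
contains positions independently, with probability at most $\kappa\eta$.
This gives (a), and Chebyshev's inequality gives (b).

For (c), call $v$ good if each of ${\cal A}_v\setminus{\cal A}'_v$ and
${\cal A}'_v\setminus{\cal A}_v$ has at least two elements in $\cal X$.
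By Chebyshev's inequality, $|{\cal A}_v\cap{\cal X}|\le\lambda/2$ has
probability at most $4/\lambda$, and likewise for ${\cal A}'_v$. By
Markov's inequality,
$|{\cal A}_v\cap{\cal A}'_v\cap{\cal X}|\ge\lambda/4$ has probability at
most $4\theta$. If none of these events occurs, then $v$ is good. So no
$v$ is good with probability at most $(8/\lambda+4\theta)^\kappa$.

For each good $v$, select four elements that witness this, using only
the $v$th pair. The probability that some selected element lies in a set
of another pair is at most $4\kappa\cdot2\kappa\eta$. If this does not
happen, then any good $v$ puts two elements of $\cal X$ in ${\cal B}_1$
and two in ${\cal B}_2$.
\endofproof

\begin{theorem} \label{ThmConv}
Let $\bf H$ have $n$ columns, rank at most $m$, and at most $Km$ rows,
and put $\kappa=\lceil\log(2K)\rceil$. If an integer $t\ge0$ and a real
number $\tau\ge2^{12}$ satisfy $\tau^{t+2}\kappa^t\le\Lambda$, then
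$$\log(1/P_l)\le\big(1+14\tau^{-1/4}\big)\frac{m}{t+1}.$$
\end{theorem}
\beginofproof
If $l>m$, any $l$ columns are dependent and $P_l=1$. So assume $l\le m$.
Then $\log(n/l)\ge\Lambda$ by (\ref{eqLambda}). We apply
Lemma~\ref{LemGlue} at $t+1$ levels and show that the entropies of the
labels add up to little more than $m$.

{\em The levels.} Put $\kappa_0=1$ and $\kappa_i=\kappa$ for
$1\le i\le t$. Define
$$\eta_0=\tau\delta/n,\qquad\eta_{i+1}=\tau\kappa_i\eta_i,\qquad
s_i=\kappa_i\eta_in.$$
Then $s_i=\tau^{i+1}\kappa^i\delta$, so for $0\le i\le t$,
$$\tau\le s_i\le l/\tau,\qquad n\eta_i\ge\tau^{i+1}\delta,\qquad
\eta_i\le l/n\le2^{-\Lambda}.$$
Take $\cal N$ from Lemma~\ref{LemPrune}. Since
$\delta\log(1/\eta_i)\ge m$ and
$e2^{-\Lambda/2}\le1/\Lambda\le\tau^{-i-1}$, the overlap at level $i$ is
at most
$$2^{i+4}\tau^{-i-1}\le\theta_i:=16\cdot4^{-i}/\tau.$$
At level $i$, let $({\cal B}_1,{\cal B}_2)$ be given by
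Lemma~\ref{LemSplit} with parameters $\eta_i,\theta_i,\kappa_i$. Part
(a) gives condition (i) of Lemma~\ref{LemGlue}, with $s=s_i$. Part (b),
together with part (c) for ${\cal X}={\cal N}$, gives condition (ii)
with
$$\gamma=\frac{2}{\tau}+\frac{16+64}{\tau}+\frac1\tau=\frac{83}{\tau}.$$
Here we used $8\kappa_i^2\eta_i\le8\Lambda^22^{-\Lambda}\le1/\tau$.

{\em The labels.} Restrict all rows to $\cal N$. For a row of weight $w$
on $\cal N$, put $\lambda_i=\eta_iw$. Call the row {\em heavy} at level
$i$ if $i\ge1$ and $\lambda_i\ge\sqrt\tau$, and {\em light} otherwise.
Scan the restricted rows in order of nondecreasing weight, keeping each
row that is independent of those kept earlier. We obtain at most $m$
{\em basis rows}. At every level, each light row is a sum of light basis
rows. The label $T_i$ consists of
\begin{itemize}
\item the parities on ${\cal B}_1$ of the light basis rows, and
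\item the set of heavy rows that have weight one on ${\cal B}_1$ or on
${\cal B}_2$.
\end{itemize}

To verify condition (iii), let $({\cal X}_1,{\cal X}_2)$ and
$({\cal Y}_1,{\cal Y}_2)$ be as stated there. Every row has the same
parity on the two halves of a codeword. A light row has the same parity
on ${\cal X}_1$ as on ${\cal Y}_1$, hence as on ${\cal Y}_2$. So its
weight on ${\cal X}_1\cup{\cal Y}_2$ is even. A heavy row listed in the
label has odd weight on all four sets, so its weight on
${\cal X}_1\cup{\cal Y}_2$ is also even. An unlisted heavy row has
weight one on neither ${\cal X}_1$ nor ${\cal Y}_2$, and hence not on
their union. Thus (iii) holds, and Lemma~\ref{LemGlue} gives
\begin{equation} \label{eqSum}
(t+1)\log\frac1{P_l}\le\frac{\sum_{i=0}^t\Ent(T_i)}{1-83/\tau}
+\frac{24m}{\tau},
\end{equation}
since $\sum_is_i\le2l/\tau\le2m/\tau$.

{\em The entropies.} We bound $\Ent(T_i)$ by the sum of the entropies of
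its bits. A bit that equals one with probability at most $p$ has entropy
at most $2\sqrt p$.

Consider a basis row, and let $j$ be the last level at which it is
light. Its parity contributes at most one at level $j$. At a level
$i<j$, part (a) of Lemma~\ref{LemSplit} shows that the parity is odd
with probability at most
$$\kappa_i\lambda_i=\lambda_{i+1}/\tau\le\tau^{1/2-(j-i)}.$$
Summing a geometric series, we find that the parities of this row
contribute at most $1+4\tau^{-1/4}$ over all levels.

Now consider any row and a level $i$ at which it is heavy, so that
$t\ge1$. Then $f_i=8/\lambda_i+4\theta_i\le1/4$, and so
$f_i^{\kappa/2}\le\sqrt{f_i}/K$. By part (c), the indicator that the row
is listed has entropy at most
$$2\sqrt{f_i^\kappa+8\kappa^2\eta_i}
\le2\sqrt{f_i}/K+6\kappa2^{-\Lambda/2}.$$
Over the levels at which the row is heavy, $\lambda_i$ starts from at
least $\sqrt\tau$ and grows by factors of at least $\tau$. Therefore,
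$$\sum_i\sqrt{f_i}\le3\tau^{-1/4}+8\tau^{-1/2}\le4\tau^{-1/4}.$$
There are at most $Km$ rows, so all these indicators contribute at most
$$8m\tau^{-1/4}+6t\kappa K2^{-\Lambda/2}m\le9m\tau^{-1/4},$$
where we used $t\le\Lambda$, $\kappa\le\Lambda/\tau^3$, and
$K\le2^{\Lambda/4}$.

Altogether, $\sum_i\Ent(T_i)\le(1+13\tau^{-1/4})m$. Substituting this in
(\ref{eqSum}) and using $1/\tau\le\tau^{-1/4}/512$ proves the theorem.
\endofproof

The case $t=0$ places no restriction on $K$. It covers the matrix of all
dual codewords, for which iterative decoding is as good as ML decoding
\cite{WA}. Conversely, $l$ columns of a uniformly random $m\times n$
matrix are dependent with probability at most $2^{l-m}$. This justifies
the ML benchmark quoted in Section~\ref{intro}.

Taking $\tau=2^{12}$ and the largest admissible $t$, we obtain for
$\Lambda>2^{24}$
\begin{equation} \label{eqSimple}
E^*\le3m\,\frac{12+\log\kappa}{\log\Lambda-24}.
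\end{equation}
Notice that $K$ enters only through a double logarithm.

\begin{corollary} \label{CorBEC}
Fix $\epsilon,R\in(0,1)$ and $K\ge1$, and suppose that
$\Lambda_0=\epsilon\log(1/\epsilon)/(1-R)$ exceeds $2^{24}$. Take any
matrices with $n\to\infty$ columns, rank at most $(1-R)n$, and at most
$K(1-R)n$ rows. Their iterative decoding failure probability $P$ on the
channel with erasure probability $\epsilon$ satisfies
$$\limsup_{n\to\infty}\frac1n\log\frac1P
\le3(1-R)\frac{12+\log\lceil\log(2K)\rceil}{\log\Lambda_0-24}.$$
\end{corollary}
\beginofproof
Put $l=\lfloor\epsilon n\rfloor$ and $m=\lceil(1-R)n\rceil$. At least
$l$ erasures occur with probability at least $1/2$, so $P\ge P_l/2$ by
(\ref{eqMono}). Since $\Lambda\to\Lambda_0$, the claim follows from
(\ref{eqSimple}).
\endofproof

For comparison, averaging $2^{l-m}$ over the channel shows that ML
decoding attains the exponent $1-R-\log(1+\epsilon)$. For
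$R=1-2\epsilon$, this exceeds $\epsilon/2$. To keep a fixed fraction of
it as $\epsilon\to0$, an iterative decoder needs
$K\ge2^{(\log1/\epsilon)^{\Omega(1)}}$, whichever code is used.

\section{Attaining the Bound for Long Codes}
We now build matrices in which each parity bit nearly halves the
probability that a set is a stopping set, simultaneously over a wide
range of sizes. Through Theorem~\ref{ThmAch}, all constants implied by
$O(\cdot)$ are absolute.

For $0<q\le1/2$, draw $b$ binary vectors of length $n$, whose entries
independently equal one with probability $q$. A {\em $(b,q)$-block} is
the matrix whose rows are the $\binom b2$ sums of two of these vectors.
Its rank is at most $b$.

\begin{example}
Suppose that three of the vectors, restricted to a set $\cal S$ of size
four, read $1100$, $1110$, and $0111$. None of them has weight one. The
sum of the first two is $0010$, however, so $\cal S$ is not a stopping
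set of the block. In general, $\cal S$ is a stopping set of the block
exactly when no two of the $b$ restrictions are at Hamming distance one.
\end{example}

\begin{lemma} \label{LemCube}
Let $\beta$ be the law of $u\ge1$ independent bits, each equal to one
with probability $q\le1/2$. If no two words of
${\cal I}\subseteq\{0,1\}^u$ are at distance one, then
$$\beta({\cal I})\le1/2+O\big((uq)^{-1/2}\big).$$
If $q=1/2$, then $\beta({\cal I})\le1/2$.
\end{lemma}
\beginofproof
For $q=1/2$, pair up the words that differ only in the first bit. In
general, let $\beta_w$ be the probability of weight $w$, and let $g_w$
be the fraction of the words of weight $w$ that lie in $\cal I$, with
$g_{-1}=0$. A uniformly random edge of the cube between weights $w-1$
and $w$ has at most one end in $\cal I$, so $g_{w-1}+g_w\le1$. Hence,
\begin{align*}
2\beta({\cal I})&=\sum_{w=0}^u\beta_w(g_w+g_{w-1})
+\sum_{w=0}^u(\beta_w-\beta_{w+1})g_w\\
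&\le1+\max_w\beta_w,
\end{align*}
because the sequence $\beta_w$ is unimodal. The largest point mass of a
binomial distribution is $O((uq(1-q))^{-1/2})$.
\endofproof

\begin{lemma} \label{LemBlock}
Let $\lambda\ge\tau\ge1$ and $b\ge(2l)^{3\lambda}$. Let $\cal S$ be a
set of size $u$, where $1\le u\le l$ and $uq\le\lambda$. If $q=1/2$ or
$uq\ge\tau$, then $\cal S$ is a stopping set of a $(b,q)$-block with
probability at most
$$2^{-(1-O(\tau^{-1/2}))b}.$$
\end{lemma}
\beginofproof
The $b$ restrictions to $\cal S$ are independent with law $\beta$. Let
$\cal L$ be the set of words in $\{0,1\}^u$ of weight at most
$2\lambda$. Then
$$|{\cal L}|\le(2l)^{2\lambda}\le2^{-\lambda}b\le b/\tau,$$
and $\beta({\cal L})\ge1-1/\tau$ by Chebyshev's inequality. If $\cal S$
is a stopping set, then the restrictions that lie in $\cal L$ form a set
$\cal I$ as in Lemma~\ref{LemCube}. For a fixed such $\cal I$, one
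restriction lies in $\cal I$ or outside $\cal L$ with probability at
most $1/2+O(\tau^{-1/2})$. A union bound over
${\cal I}\subseteq{\cal L}$ gives $2^{b/\tau}(1/2+O(\tau^{-1/2}))^b$.
\endofproof

The smallest stopping sets are removed by a known result on selective
families \cite{KG,CMS}, whose short proof we include.

\begin{lemma} \label{LemSmall}
For $1\le v\le n$, there is a matrix with $n$ columns and
$O(v\log(2n/v))$ rows that has no non-empty stopping set of size at most
$v$.
\end{lemma}
\beginofproof
Let $j\le v$ be a power of two. A random row with independent entries of
mean $1/(2j)$ has weight one on a given set of size in $[j,2j)$ with
probability at least $1/(2e)>1-2^{-1/4}$. There are at most
$(2n/j)^{2j}$ such sets. So some choice of $\lceil8j\log(2n/j)\rceil+4$
rows leaves none of them a stopping set. Now stack these rows for all
$j$.
\endofproof

\begin{theorem} \label{ThmAch}
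There is an absolute constant $C$ with the following property. Let
$t\ge1$ be an integer, let $C\le\tau\le\Lambda$, and put
$$b=\big\lceil(2l)^{3\tau^2\Lambda^{1/t}}\big\rceil.$$
If $\tau tb\le\min\{K,m\}$, then
$$E^*\ge\big(1-C\tau^{-1/2}\big)\frac mt.$$
\end{theorem}
\beginofproof
We have $l\le b\le m/(\tau t)$, and hence $\Lambda\le\log(n/l)$. Put
$u_0=\max\{1,\delta/\tau\}$. If $u_0=1$, begin with $r_0=0$ rows.
Otherwise, begin with the matrix of Lemma~\ref{LemSmall} for $v=u_0$. In
that case $u_0=m/(\tau\log(n/l))$ and
$$\log(2n/u_0)=\log(n/l)+\log(2\tau\Lambda)=O(\log(n/l)),$$
so this matrix has $r_0=O(m/\tau)$ rows. In both cases, no non-empty
stopping set has size less than $u_0$.

For $i=1,\ldots,t$, put
$$u_i=u_0(l/u_0)^{i/t},\qquad q_i=\min\{1/2,\tau/u_{i-1}\},$$
and append $G=\lfloor(m-r_0)/(tb)\rfloor$ independent $(b,q_i)$-blocks.
The resulting matrix has rank at most $r_0+tGb\le m$ and has at most
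$bm\le Km$ rows. Moreover, $Gb\ge(1-O(1/\tau))m/t$.

Consider a set of size $u\in[u_{i-1},u_i]$. Since $l/u_0\le\tau\Lambda$,
we have $uq_i\le\tau^2\Lambda^{1/t}$. Also, $q_i=1/2$ or $uq_i\ge\tau$.
Lemma~\ref{LemBlock}, with $\lambda=\tau^2\Lambda^{1/t}$, therefore
applies to each of the $G$ blocks of index $i$. A union bound over the
subsets of an $l$-set gives
$$\Ex P_l\le2^l\cdot2^{-(1-O(\tau^{-1/2}))Gb}
\le2^{-(1-O(\tau^{-1/2}))m/t}.$$
Some matrix does at least as well as this average.
\endofproof

Theorems~\ref{ThmConv} and \ref{ThmAch} together yield our main result.

\begin{theorem} \label{ThmMain}
Let $n,m,l,K$ vary so that $\Lambda\to\infty$ and $K\to\infty$, and
define $\alpha$ by $K=2^{\Lambda^\alpha}$. Suppose that $\alpha$ tends
to a limit $\alpha_0\in[0,\infty)$ outside $\{1,1/2,1/3,\ldots\}$. Then
$$E^*\le(1+o(1))\frac{m}{\lceil1/\alpha\rceil}.$$
If also $m\ge K$ and $\log l=(\log K)^{o(1)}$, then
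$$E^*\sim\frac{m}{\lceil1/\alpha\rceil}.$$
\end{theorem}
\beginofproof
Fix a large $\tau$. The largest $t$ admissible in Theorem~\ref{ThmConv}
is the integer part of
$$\frac{\log\Lambda-2\log\tau}{\log(\tau\kappa)}=\frac{1+o(1)}{\alpha}.$$
If $\alpha_0>0$, then eventually $t+1=\lceil1/\alpha\rceil$. If
$\alpha_0=0$, then $t+1\sim\lceil1/\alpha\rceil$. Since $\tau$ is
arbitrary, the upper bound follows.

For the lower bound, fix also $\zeta>0$ and take
$t=\lceil(1+\zeta)/\alpha\rceil$ in Theorem~\ref{ThmAch}. Then
$\Lambda^{1/t}\le(\log K)^{1/(1+\zeta)}$, so the assumption on $l$ gives
$\log b=o(\log K)$. Since $\Lambda\le l$, we also have
$t=O(\log l)=O(\log K)$. Hence, eventually $\tau tb\le K\le m$, and the
theorem applies. If $\alpha_0>0$ and $\zeta$ is small, then eventually
$t=\lceil1/\alpha\rceil$. If $\alpha_0=0$, then
$t\sim(1+\zeta)\lceil1/\alpha\rceil$. Let $\tau\to\infty$ and
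$\zeta\to0$.
\endofproof

We finally return to the length and redundancy of the Hamming code.

\begin{corollary} \label{CorHam}
Let $n=2^m-1$.
\begin{itemize}
\item[(a)] If $\alpha>0$ and $1/\alpha$ is not an integer, then
$$\lim_{l\to\infty}\limsup_{m\to\infty}
\frac{E^*(n,m,l,2^{l^\alpha})}{m}=\frac1{\lceil1/\alpha\rceil},$$
and the same holds with $\liminf$ in place of $\limsup$.
\item[(b)] Fix $c>0$ and a non-integer $\nu>0$, and let
$l=\lfloor(\log m)^\nu\rfloor$. As $m\to\infty$, the least value of
$P_l$ over matrices with rank at most $m$ and at most $m^{1+c}$ rows is
$$n^{-1/\lceil\nu\rceil+o(1)}.$$
\end{itemize}
\end{corollary}
\beginofproof
For (a), Theorem~\ref{ThmMain} applies along every sequence with
$l\to\infty$ and $m\ge2^{l^\alpha}$, since then $\Lambda\sim l$. For
(b), apply it with $K=m^c$ for the upper bound on $E^*$ and with
$K=m^{\min\{c,1\}}$ for the lower bound. In both cases $\alpha_0=1/\nu$.
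\endofproof

The freedom to choose the code is essential in part (b). A non-zero dual
codeword of the Hamming code has weight $2^{m-1}$, so it has weight one
on a random $l$-set with probability at most $l2^{1-l}$. For $\nu>1$,
every parity-check matrix of that code with $m^{1+c}$ rows therefore has
$P_l\to1$. The codes of Theorem~\ref{ThmAch} have the same length, no
more redundancy, and no more rows, and they fail with probability
polynomially small in $n$.

Two questions remain open. First, for fixed $t$ and $m\ge K$,
Theorems~\ref{ThmConv} and \ref{ThmAch} locate the step from $m/(t+1)$
to $m/t$ only between the orders $\Lambda^{1/t}$ and
$\Lambda^{1/t}\log l$ of $\log K$. Second, the construction needs $m$ to
be much larger than $l$, so it does not apply at a fixed erasure
probability. We do not know whether the dependence on $K$ in
Corollary~\ref{CorBEC} can be attained.

\end{document}
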